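# Approximation by ReLU Neural Network Operators with Shared Weights and Local Connections

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Yu and Li constructed two-hidden-layer ReLU operators on the square whose hidden weights take few values and whose second-layer neurons have few inputs. We determine how well networks with these two features can approximate. Let the width be $N$, let the input weights be $0,\pm1$, let each second-layer neuron have at most $k$ inputs, and let the remaining weights take at most $q$ values. For $d\ge2$, large $N$, $\log N\le k\le N$ and $3\le q\le N$, we construct such operators on $C([-1,1]^d)$ with uniform error at most
$$C\,\omega\Big(f;\ \big(Nk\log(qN/k)\big)^{-1/d}+(N\log N)^{-1/(d-1)}\Big),$$
and we prove that this order is best possible.

## 1. Introduction

The cost of a neural network depends on its number of neurons, its number of connections, and the number of different weights it stores. Local connectivity and parameter sharing reduce the last two quantities. It is natural to ask how much accuracy they cost.

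Let $r(t)=\max\{0,t\}$ act componentwise. A ReLU network with two hidden layers has the form
$$\mathcal N(x)=c_0+c_1\,O^Tr\big(A_2\,r(A_1x+\Theta_1)+\Theta_2\big),\qquad x\in\mathbb R^d. \tag{1}$$
Here $A_1,A_2,O$ contain the weights, $\Theta_1,\Theta_2$ contain the thresholds, and $c_0,c_1$ are scalars. The *width* is the size of the larger hidden layer. The *fan-in* is the largest number of nonzero entries in a row of $A_2$.

The density of such networks is classical. Pinkus [2] surveys it and calls for a quantitative study of the second hidden layer. Chen, Yu and Li [1] constructed operators of the form (1) on $[-1,1]^2$, with fan-in 4 and with two values in each of $A_1$ and $A_2$. In terms of the width $N$ and the modulus of continuity $\omega$, their theorem gives the error bound
$$C\big(\omega(f;N^{-1/4})+\|f\|_\infty N^{-1/4}\big). \tag{2}$$
Two-hidden-layer emulations of finite elements [3, 4] use at least one neuron per element, and so resolve the scale $N^{-1/d}$.

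Deeper networks are known to do better. Shen, Yang and Zhang [5] obtained $\omega(f;(N^2\log N)^{-1/d})$, the optimal order at fixed depth, with $29+2d$ hidden layers and unrestricted weights. Nagler [6] obtained the corresponding order for all Hölder classes with bounded real weights. ReLU networks with finitely many weight values are studied in [7–9]. Those constructions restrict the thresholds as well, but their depth grows with the accuracy; see also [10, Section 4.6].

In this paper we keep two hidden layers, shared weights and limited fan-in, and find the exact order of approximation whenever the fan-in is at least $\log N$. On the square, with all weights equal to $0$ or $\pm1$, the bound (2) improves to $\omega(f;(Nk\log(3N/k))^{-1/2})$ at fan-in $k$.

Several ideas in the proof have earlier sources.

- Saving a logarithm by grouping equal short patterns goes back to Lupanov [11]. It was used for ReLU approximation by Yarotsky [14].
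- Lemma 7 refines the bound $O(n/\log n)$ for the blocky rank of Boolean matrices [12, 13]. Lemma 6 is a random concentrator argument in the manner of Pinsker [15].
- Discrepancy methods for uniform approximation by shallow networks appear in Siegel [16]. Our rounding step is modelled on Rothvoss [17] and uses Talagrand's chaining argument for small balls [18].
- Gluing approximants on shifted grids by window functions is also used in [19].

Section 2 defines the operators and states the results. Section 3 contains the proofs, and Section 4 gives comparisons and limitations.

## 2. Construction of the Operators and Their Approximation Properties

Throughout, $d\ge2$, and $C,c>0$ depend only on $d$. We write $[n]=\{0,\dots,n-1\}$. Lipschitz constants refer to the maximum norm $|\cdot|$, and $\omega(f;h)=\sup_{|x-y|\le h}|f(x)-f(y)|$.

Fix an integer $T\ge1$ and put $s(t)=T\big(r(t)-r(t-1/T)\big)$. For integers $b\ge1$ define
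$$\sigma_b(x)=\sum_{\varepsilon\in\{0,1\}^d}(-1)^{\varepsilon_1+\dots+\varepsilon_d}\;r\Big(\sum_{\nu=1}^d s(x_\nu-b\varepsilon_\nu)-d+1\Big),\qquad \sigma=\sigma_1. \tag{3}$$
These functions have the following properties.

(A1) $\sigma_b$ vanishes outside $(0,2b)^d$, is bounded by $2^d$, and is $CT$-Lipschitz.

(A2) $\sum_{i\in[b]^d}\sigma(x-i)=\sigma_b(x)$.

(A3) $\sum_{i\in\mathbb Z^d}\sigma(x-i)=1$.

Indeed, if $x_\nu\notin(0,2b)$, the terms of (3) that differ only in $\varepsilon_\nu$ cancel. The sum in (A2) telescopes in each variable. Finally, $\sigma_b=1$ on $[1,b]^d$, which gives (A3).

For a 1-Lipschitz function $g$ on $\mathbb R^d$ we define
$$\mathcal S_T(g;x)=\sum_{i\in\mathbb Z^d}\lfloor g(i)\rfloor\,\sigma(x-i). \tag{4}$$
By (A1) and (A3),
$$|\mathcal S_Tg-g|\le C,\qquad \mathcal S_Tg\ \text{ is } CT\text{-Lipschitz}. \tag{5}$$

Our operator $\mathcal N_{N,k,q}(f)$ is obtained by applying (4) to a rescaled Lipschitz regularization of $f$. When $d=2$ and $k\log q$ is large compared with $N$, we add a correction that resolves $f$ inside the grid cells.

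**Theorem 1.** *There is $k_0=k_0(d)$ with the following property. Let $k_0\le k\le N$ and $3\le q\le N$, and put*
$$h=\Big(Nk\min\Big\{k,\log\frac{qN}{k}\Big\}\Big)^{-1/d}+(N\log N)^{-1/(d-1)}.$$
*For every $f\in C([-1,1]^d)$ there is a network $\mathcal N_{N,k,q}(f)$ of the form (1), with width at most $N$ and fan-in at most $k$, such that*
$$|\mathcal N_{N,k,q}(f;x)-f(x)|\le C\,\omega(f;h),\qquad x\in[-1,1]^d.$$
*The entries of $A_1$ lie in $\{0,\pm1\}$. The entries of $A_2$ and $O$ lie in a set of at most $q$ numbers, which is $\{0,\pm1\}$ if $q=3$. This set and the first hidden layer do not depend on $f$.*

For a concave modulus of continuity $\omega$, let $H^\omega$ be the set of $f\in C([-1,1]^d)$ with $\omega(f;\cdot)\le\omega$. For a class $\mathcal F$ of networks put $E(\mathcal F)=\sup_{f\in H^\omega}\inf_{\mathcal N\in\mathcal F}\|f-\mathcal N\|_\infty$.

**Theorem 2.** *Let $1\le k\le N$ and $3\le q\le N$. Let $\mathcal F$ consist of all networks (1) with width at most $N$, fan-in at most $k$, entries of $A_1$ in $\{0,\pm1\}$, and at most $q$ distinct entries in $A_2$. The thresholds and output weights are arbitrary.*

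*(i) We have*
$$E(\mathcal F)\ge c\,\omega\Big(\big(Nk\log(qN/k)\big)^{-1/d}+(N\log N)^{-1/(d-1)}\Big).$$

*(ii) If $d=2$ and $k\le\log N$, the subclass $\mathcal F_0$ in which the entries of $A_2$ lie in $\{0,\pm1\}$ satisfies*
$$E(\mathcal F_0)\ge c\,\omega\big((Nk^2\log 2k)^{-1/2}\big).$$

*Remark 3.* Since $\log(qN/k)\le2\log N$, Theorems 1 and 2(i) match whenever $k\ge\max\{k_0,\log N\}$. For Lipschitz functions of order $\alpha\in(0,1]$, the exact order is then
$$\big(Nk\log(qN/k)\big)^{-\alpha/d}+(N\log N)^{-\alpha/(d-1)}.$$
For $d=2$ the second term can be omitted. For $d\ge3$ the order does not depend on $q$, so the weights $0,\pm1$ already attain it. Part (ii) shows that the minimum in Theorem 1 cannot be removed.

*Remark 4.* Take $q=3$ and $\log N\le k\le N^{1/d}$, and put $W=Nk$. The network has $O(W)$ nonzero parameters, all its nonzero weights are $\pm1$, and its error is $O(\omega(f;(W\log W)^{-1/d}))$. By the VC-dimension bound of [20], no ReLU architecture of fixed depth with $W$ real parameters has a better order on $H^\omega$.

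*Remark 5.* In the realization of (4), the rows of $A_1$ are coordinate vectors, $A_2$ is a sparse integer matrix, and $O$ has entries $\pm1$. In [1], each second-layer neuron produces one translate of a kernel, and the samples of $f$ are stored in $O$. Here a group of $2^d$ neurons produces many translates at once, and the samples are stored in the pattern of $A_2$.

## 3. Proof of the Main Results

Lemmas 6–8 realize the operator (4). Lemmas 9–12 construct the correction on the square. The networks in these lemmas have $c_0=0$ and $c_1=1$.

Consider triples consisting of a *row*, a *block* and a *label*. A set of triples is a *round* if its triples have different rows, and triples with the same block have the same label.

**Lemma 6.** *Suppose that a finite set of triples involves at most $U$ blocks and $L$ labels, and that at most $W$ triples have any given row and block, where $U,L,W\ge1$. Then the set can be partitioned into at most $C(UW+L\log(2UL))$ rounds.*

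*Proof.* We may assume that there are exactly $L$ labels. Let $R=\lceil2UW+16L\log(2UL)\rceil$. Choose independent uniformly random maps $\varphi_1,\dots,\varphi_R$ from blocks to labels. Join the pair $(\beta,\ell)$ to $j$ if $\varphi_j(\beta)=\ell$.

A given $j$ is joined to none of $t$ given pairs with probability at most $e^{-t/L}$. If $t\le R/2$ pairs have fewer than $t$ neighbours, then at least $R/2$ indices, forming the complement of a set of size $t-1$, are joined to none of them. The probability that this happens for some set of pairs is at most
$$\sum_{t\ge1}\big(ULR\,e^{-R/(2L)}\big)^t\le\sum_{t\ge1}\big(4UL^2e^{-R/(4L)}\big)^t\le\sum_{t\ge1}4^{-t}<1.$$

Fix maps for which it does not happen. Each row has at most $UW\le R/2$ pairs, and Hall's theorem matches them to distinct indices $j$. The triples matched to one index form a round. □

Call $E\subset[n]^d$ a *$(k,H)$-set* if
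$$E=\Big\{i\in I_1\times\dots\times I_d:\ \sum_\nu\Delta_\nu(i_\nu)=0\Big\},$$
where each $I_\nu\subset[n]$ has at most $k$ elements and $\Delta_\nu:I_\nu\to\{-H,\dots,H\}$. Put
$$\Lambda(n,k)=\min\{k,\ \log 2n,\ \log(2nH/k)\}.$$

**Lemma 7.** *Let $1\le k\le n$ and $H\ge1$ be integers. Every $S\subset[n]^d$ is a disjoint union of at most $Cn^d/(k\Lambda(n,k))$ $(k,H)$-sets, in each of which every $I_\nu$ lies in one residue class modulo 4.*

*Proof.* Fixing $i_3,\dots,i_d$ reduces the claim to $d=2$. Intersecting with residue classes costs only a constant factor, so we ignore the last condition.

Let $U=1$ if $k\le\sqrt n$, and $U=\min\{H,\lfloor\sqrt k\rfloor\}$ otherwise. Put
$$X=nU/k\ge U,\qquad u=\min\{\lfloor k/U\rfloor,\ \lfloor\tfrac12\log_2(4X)\rfloor\}\ge1.$$
In the first case $X\ge\sqrt n$. In the second, $k/U\ge n^{1/4}$ and $X\ge\min\{nH/k,\sqrt n/2\}$. Hence $u\ge c\Lambda(n,k)$ in both cases.

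Call $i_1$ the row and $i_2$ the column. Cover the columns by at most $2n/(Uu)$ disjoint groups, each made of blocks $\beta=1,\dots,U$ of length $u$. Within one group, form the triples $(i_1,\beta,P)$, where $P\subset[u]$ records the elements of $S$ in row $i_1$ and block $\beta$.

There are $2^u\le2\sqrt X$ labels, so Lemma 6 gives at most $CX$ rounds. There are $nU$ triples, so cutting the rounds into rounds with at most $k$ triples adds at most $nU/k=X$ rounds.

Each resulting round describes a $(k,H)$-set. Take for $I_1$ its rows, and let $\Delta_1(i_1)$ be the block used by row $i_1$. Take for $I_2$ the at most $Uu\le k$ columns marked by its labels, and let $-\Delta_2(i_2)$ be the block containing $i_2$. The total number of sets is at most $CXn/(Uu)=Cn^2/(ku)$. □

**Lemma 8.** *Let $k\le n$ be powers of 4, let $T,Q\ge1$ be integers, and let $H=\max\{T,Q\}$. If $g$ is 1-Lipschitz and $g(0)=0$, then $T^{-1}\mathcal S_Tg$ agrees on $[1,n]^d$ with a network whose layer sizes and fan-in are at most*
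$$C_1nT,\qquad \frac{C_1n^d}{k\Lambda(n,k)},\qquad C_1k,$$
*respectively, where $C_1=C_1(d)\ge1$. The first layer does not depend on $g$. The rows of $A_1$ are coordinate vectors, $A_2$ has entries in $\{-Q,\dots,Q\}$, and $O$ has entries $\pm1$.*

*Proof.* (1) *One $(k,H)$-set.* For an integer $|\Delta|\le H$, define
$$s_\Delta(t)=\begin{cases}\Delta\,s(t),&Q\ge T,\\ T\operatorname{sgn}(\Delta)\big(r(t)-r(t-|\Delta|/T)\big),&Q<T.\end{cases}$$
Then $s_\Delta=0$ for $t\le0$ and $s_\Delta=\Delta$ for $t\ge1$. Also, $s_\Delta/T$ is a combination of two ReLUs with coefficients in $\{-Q,\dots,Q\}$.

Let $E$ be a set as in Lemma 7, and let $b\ge1$ be an integer. For $\epsilon\in\{0,1\}$ put
$$u_\nu^\epsilon(t)=\sum_{j\in I_\nu}\big[s(t-b(j+\epsilon))-s(t-b(j+2))\big],$$
$$v_\nu(t)=\sum_{j\in I_\nu}\big[s_{\Delta_\nu(j)}(t-b(j-1))-s_{\Delta_\nu(j)}(t-b(j+2))\big].$$
The terms with index $j$ vanish outside $(b(j-1),b(j+3))$, and these intervals are disjoint. We claim that
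$$\sum_{i\in E}\sigma_b(x-bi)=\sum_{\varepsilon\in\{0,1\}^d}(-1)^{\varepsilon_1+\dots+\varepsilon_d}\,r\Big(\sum_\nu\big[u_\nu^{\varepsilon_\nu}(x_\nu)+d\,v_\nu(x_\nu)\big]-d+1\Big). \tag{6}$$

If some $x_\nu$ lies in none of the intervals $[bj,b(j+2)]$ with $j\in I_\nu$, then $u_\nu^0(x_\nu)=u_\nu^1(x_\nu)$, and both sides vanish. Otherwise $x\in bi+[0,2b]^d$ for a unique $i\in\prod I_\nu$. In that case $u^\epsilon_\nu(x_\nu)=s(x_\nu-bi_\nu-b\epsilon)$ and $v_\nu(x_\nu)=\Delta_\nu(i_\nu)$. There are three possibilities.

- If $\sum\Delta_\nu(i_\nu)=0$, the right side is $\sigma_b(x-bi)$.
- If the sum is negative, all arguments of $r$ are negative.
- If the sum is positive, all arguments are positive. The right side is then a mixed difference of a sum of univariate functions, which vanishes because $d\ge2$.

This proves (6).

Divide (6) by $T$, and take $d+1$ copies of each first-layer neuron $r(x_\nu-bj-j'/T)$, $0\le j'\le T$. The factor $d$ is produced by using $d$ copies. Thus the right side becomes $2^d$ second-layer neurons with fan-in at most $Ck$ and with weights of the required form.

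(2) *Summation over scales.* Let $n=4^L$. For $0\le l\le L$, partition $[n]^d$ into cubes of side $4^l$. On a cube with lowest corner $\xi$, put $F_l=4^l\lfloor4^{-l}g(\xi)\rfloor$. Then $F_0=\lfloor g\rfloor$, $F_L=0$ and $|F_l-g|\le2\cdot4^l$. Hence $4^{-l}(F_l-F_{l+1})$ is constant on these cubes and takes integer values in $[-10,10]$.

Put $n_l=4^{-l}n$. By (A1) and (A2), on $[1,n]^d$ the function $\mathcal S_Tg$ is a sum over $l<L$ of at most 20 terms of the form
$$\pm4^l\sum_{i\in S}\sigma_{4^l}(x-4^li),\qquad S\subset[n_l]^d.$$
Let $k_l=\min\{k,n_l\}$ and $a_l=\sqrt{k/k_l}$. Then $a_l$ is a power of 2, $a_l\le2^l$, and $2^{-l}k\le a_lk_l\le k$.

Decompose $S$ into $(k_l,H)$-sets by Lemma 7, and use (6) with $b=4^l$. To produce the factor $4^l$ without new weights, repeat the first-layer neurons of level $l$ exactly $a_l$ times and multiply the second-layer thresholds by $a_l$. Then repeat each second-layer neuron $4^l/a_l$ times.

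The fan-in is at most $Ca_lk_l\le Ck$. Level $l$ uses at most $Ca_ln_lT\le C2^{-l}nT$ first-layer neurons. The definition of $\Lambda$ gives $\Lambda(n,k)\le(1+2l)\Lambda(n_l,k_l)$. So the number of second-layer neurons at level $l$ is at most
$$\frac{C4^ln_l^d}{a_lk_l\Lambda(n_l,k_l)}\le C(1+l)\,8^l4^{-ld}\,\frac{n^d}{k\Lambda(n,k)}.$$
Since $d\ge2$, both bounds are summable in $l$. □

In Lemmas 9–12 we take $d=2$. Let $\Omega=[-2,2]^2$, and let $\mathcal G$ be the set of 1-Lipschitz functions on $\mathbb R^2$ bounded by 1. Fix an integer $m\ge1$ and put $D=60m+1$.

**Lemma 9.** *There are $D$ Euclidean unit vectors $\theta$, with $\theta_1>0$, such that every $g\in\mathcal G$ admits smooth functions $G_\theta$ satisfying*
$$\sup_{y\in\Omega}\Big|mg(y)-m^{-1/2}\sum_\theta G_\theta(\theta\cdot y)\Big|\le C,\qquad \sum_\theta\|G_\theta'\|_{L^2(\mathbb R)}^2\le Cm^3,\qquad\sum_\theta|G_\theta(0)|\le m^{3/2}.$$

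*Proof.* Take first the directions with angles $2\pi j/D$. Their average equals the average over the circle for polynomials of degree less than $D$. If $\|v\|_2\le9m$, Taylor's formula shows that the two averages of $e^{\mathrm i\theta\cdot v}$ differ by at most
$$2(9m)^D/D!\le2^{-m}. \tag{7}$$

Multiply $g$ by a fixed cutoff to obtain a $C$-Lipschitz function $\phi$, supported in $[-3,3]^2$ and equal to $g$ on $\Omega$. Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals 1 near 0 and vanishes on $[1,\infty)$. Let $\phi_m$ have Fourier transform $\chi(\|\xi\|_2/m)\hat\phi(\xi)$. It is the convolution of $\phi$ with a dilated Schwartz kernel of integral 1, so $|\phi-\phi_m|\le C/m$. Put
$$g_\theta(t)=\frac1{2\pi D}\operatorname{Re}\int_0^m\rho\,\chi(\rho/m)\,\hat\phi(\rho\theta)\,e^{\mathrm i\rho t}\,d\rho.$$

For $\rho\le m$ and $y\in\Omega$, both $\hat\phi(\rho\theta)e^{\mathrm i\rho\theta\cdot y}$ and $|\hat\phi(\rho\theta)|^2$ are integrals of $e^{\mathrm i\theta\cdot v}$, $\|v\|_2\le9m$, against measures of total variation at most $C$. Fourier inversion, Plancherel's theorem and (7) therefore give
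$$\Big|\phi_m(y)-\sum_\theta g_\theta(\theta\cdot y)\Big|\le Cm^22^{-m}\le C/m,$$
$$\sum_\theta\|g_\theta'\|_2^2\le\frac C{D^2}\sum_\theta\int_0^m\rho^4|\hat\phi(\rho\theta)|^2d\rho\le\frac CD\big(m\|\nabla\phi\|_2^2+m^52^{-m}\big)\le C.$$

Take $G_\theta=m^{3/2}\big(g_\theta-g_\theta(0)+g(0)/D\big)$. The approximation bound at $y$ and at $0$ gives the first assertion, and the other two are immediate. Since $D$ is odd, $\theta_1\ne0$. If $\theta_1<0$, replace $\theta$ by $-\theta$ and $G_\theta(t)$ by $G_\theta(-t)$. □

For $i\ge0$ and $J=2^im$, consider the $6JD$ strip indicators
$$h_{\theta,l}(y)=\mathbf 1\big[l/J<\theta\cdot y\le(l+1)/J\big],\qquad-3J\le l<3J.$$
For a vector $w$ indexed by the pairs $a=(\theta,l)$, write $\mathcal R_iw=m^{-1/2}\sum_aw_ah_a$.

We use three published facts. In the first two, $\zeta$ is a standard Gaussian vector.

- *Šidák's inequality* [21]. For finitely many vectors $v_j$ and numbers $t_j>0$, we have $\mathbb P(|\zeta\cdot v_j|\le t_j\text{ for all }j)\ge\prod_j\mathbb P(|\zeta\cdot v_j|\le t_j)$.
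- *Talagrand's transportation inequality* [22], applied to the Gaussian measure conditioned on a closed set $\mathcal L$, gives $\mathbb E\operatorname{dist}_2(\zeta,\mathcal L)^2\le-2\log\mathbb P(\zeta\in\mathcal L)$.
- *Haussler's theorem* [23]. For $0<\epsilon\le1$, a subset of $\{0,1\}^n$ with VC dimension at most $\kappa$ has an $\epsilon n$-net in the Hamming distance with at most $C(\kappa)\epsilon^{-\kappa}$ elements.

**Lemma 10.** *Given $w$ and $\gamma,t>0$, put $\mu=\min\{1,\|w\|_\infty/\gamma\}$ and $v=\gamma(\mu+1/m)^{1/2}$. There are an integer vector $Y$ and a real vector $w^*$ such that*
$$\|w-\gamma Y\|_\infty\le\gamma,\qquad\|Y\|_1\le3\|w\|_1/\gamma,$$
$$\sup_\Omega|\mathcal R_i(w-\gamma Y-w^*)|\le t,\qquad\|w^*\|_1\le C\gamma m^22^{3i/2}(v/t)^{40}.$$

*Proof.* Round the coordinates of $w/\gamma$ independently to adjacent integers $Y_a$, so that $\mathbb EY=w/\gamma$. Then $\mathbb E\|Y\|_1=\|w\|_1/\gamma$. Let $\Phi$ be the squared Euclidean distance to the closed convex set $\mathcal K=\{z:\sup_\Omega|\mathcal R_iz|\le t/\gamma\}$. The function $\Phi$ is convex.

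Let $Y'$ be an independent copy of $Y$. The coordinates of $Y'-Y$ are independent random signs multiplied by independent variables $\eta_a\in\{0,1\}$ with $\mathbb E\eta_a\le2\mu$. Apply Jensen's inequality first to $Y'$ and then to the moduli $|\zeta_a|$. Together with Talagrand's inequality, this gives
$$\mathbb E\Phi(w/\gamma-Y)\le\mathbb E\Phi\big(\sqrt{\pi/2}\,(\eta_a\zeta_a)_a\big)\le-\pi\,\mathbb E_\eta\log\mathbb P(\zeta\in\mathcal L_\eta), \tag{8}$$
where
$$\mathcal L_\eta=\Big\{\zeta:\ \sup_\Omega\Big|\sum_a\eta_a\zeta_ah_a\Big|\le t'\Big\},\qquad t'=\sqrt{2m/\pi}\;t/\gamma.$$

Fix $\eta$, and divide $\Omega$ into $16J^2$ squares $Z$ of side $1/J$. Let $n_Z$ count the strips with $\eta_a=1$ that meet $Z$. Squares with $n_Z=0$ impose no condition. The boundary lines of ten strips cut the plane into at most $801<2^{10}$ faces of all dimensions. Hence the set of vectors $(\eta_ah_a(y))_a$, $y\in Z$, has VC dimension at most 9.

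By Haussler's theorem, this finite set has Euclidean nets of radius $2^{-j}\sqrt{n_Z}$ and size at most $C2^{18j}$. For $j=0$ use the net $\{0\}$. Taking differences between successive nets writes each vector of the set as a finite sum $\sum_{j\ge1}v_j$. Here $\|v_j\|_2\le3\cdot2^{-j}\sqrt{n_Z}$, and $v_j$ ranges over at most $C2^{36j}$ vectors.

If $|\zeta\cdot v_j|\le2^{-j/2}t'/3$ for all these vectors and all $Z$, then $\zeta\in\mathcal L_\eta$. Moreover, $-\log\mathbb P(|\zeta_1|\le x)\le Cx^{-80}$ for all $x>0$. Šidák's inequality now gives
$$-\log\mathbb P(\zeta\in\mathcal L_\eta)\le C\sum_Z\sum_{j\ge1}2^{36j}\,2^{-40j}\,(n_Z/t'^2)^{40}\le C\sum_Z(n_Z/t'^2)^{40}.$$

At most $Cm$ strips meet $Z$. Thus $n_Z$ is a sum of independent Bernoulli variables with total mean at most $C\mu m$, and $\mathbb En_Z^{40}\le C(1+\mu m)^{40}$. It follows that (8) is at most $CJ^2(v/t)^{80}$.

By Markov's inequality, for some outcome both $\|Y\|_1$ and $\Phi(w/\gamma-Y)$ are at most three times their means. Let $w^*/\gamma$ be the difference between $w/\gamma-Y$ and its nearest point in $\mathcal K$. The inequality $\|w^*\|_1\le\sqrt{6JD}\,\|w^*\|_2$ finishes the proof. □

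Below, $\lambda=(i,j,j',\pm)$ with nonnegative integers $i,j,j'$, and $|\lambda|=i+j+j'$.

**Lemma 11.** *There are numbers $\gamma_\lambda$ and families $\mathcal A_\lambda$ of affine functions $\ell$ with $\partial\ell/\partial y_1=m$, depending only on $m$, such that every $g\in\mathcal G$ admits subsets $S_\lambda\subset\mathcal A_\lambda$ with*
$$\#\mathcal A_\lambda\le C_0m^22^{|\lambda|},\qquad\#S_\lambda\le C_0m^22^{-|\lambda|/8},\qquad\sup_\Omega\Big|g-\sum_\lambda\gamma_\lambda\sum_{\ell\in S_\lambda}\mathbf 1[\ell>0]\Big|\le\frac Cm.$$
*Here $C_0\ge1$ is an absolute constant.*

*Proof.* Take $G_\theta$ from Lemma 9, and choose $I$ with $m^2\le2^I<2m^2$. Put $w^0_{\theta,l}=G_\theta(l/m)$. For $1\le i\le I$ and $J=2^im$, put
$$w^i_{\theta,l}=G_\theta(l/J)-G_\theta(2\lfloor l/2\rfloor/J).$$
The Cauchy–Schwarz inequality gives $\|w^i\|_2^2\le C2^{-i}m^2$, and hence $\|w^i\|_1\le Cm^2$, for $i\ge1$. Telescoping gives
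$$\sup_\Omega\Big|mg-\sum_{i\le I}\mathcal R_iw^i\Big|\le C+m^{-1/2}(2^Im)^{-1/2}\sum_\theta\|G_\theta'\|_2\le C.$$

For each $i$ we apply Lemma 10 in steps $j=0,1,\dots$, with
$$\gamma_{i,0}=2^{i/8},\qquad\gamma_{i,j}=2^{-(i+j)/8}\quad(j\ge1),\qquad t_{i,j}=2^{-(i+j)/16}.$$
Step $j$ produces an integer vector $Y^{i,j}$ and a remainder $w^{i,j+1}$. We show that
$$\|w^{i,j}\|_1\le Cm^22^{-(i+j)/2}\qquad(j\ge1). \tag{9}$$

- For $i=j=0$, apply the lemma to $w^0$ and put $w^{0,1}=w^*$. Then $\|w^*\|_1\le Cm^2$.
- For $i\ge1$ and $j=0$, write $w^i=w'+w''$, where $w''$ holds the entries of modulus greater than $2^{-i/2}$. Then $\|w''\|_1\le2^{i/2}\|w^i\|_2^2\le Cm^22^{-i/2}$. Apply the lemma to $w'$. Both $\mu$ and $1/m$ are at most $C2^{-i/2}$, so $v/t\le C2^{-i/16}$ and $\|w^*\|_1\le Cm^22^{-7i/8}$. Put $w^{i,1}=w''+w^*$.
- For $j\ge1$, apply the lemma to $w^{i,j}$ and put $w^{i,j+1}=w^*$. Here $v/t\le\sqrt2\,2^{-(i+j)/16}$, so $\|w^*\|_1\le Cm^22^{-(i+j)}$. This constant does not depend on the earlier steps.

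This proves (9), and it gives $\|Y^{i,j}\|_1\le Cm^22^{-(i+j)/8}$ for $(i,j)\ne(0,0)$. In particular, only finitely many $Y^{i,j}$ are nonzero. The remainders tend to zero and $\sum t_{i,j}\le C$. Therefore
$$\sup_\Omega\Big|mg-\sum_{i,j}\gamma_{i,j}\mathcal R_iY^{i,j}\Big|\le C.$$

Summation by parts gives $\sum Y_{\theta,l}h_{\theta,l}=\sum Z_{\theta,l}\mathbf 1[\theta\cdot y>l/J]$ on $\Omega$, where $Z_{\theta,l}=Y_{\theta,l}-Y_{\theta,l-1}$ and $Y_{\theta,-3J-1}=0$. Thus $\|Z^{i,j}\|_1\le Cm^22^{-(i+j)/8}$ for $(i,j)\neq(0,0)$. The same bound holds for $i=j=0$, because $\|w^0-Y^{0,0}\|_\infty\le1$ implies
$$\|Z^{0,0}\|_1\le12mD+\sum_\theta\big(|G_\theta(0)|+2\|G_\theta'\|_{L^1[-3,3]}\big)\le Cm^2.$$

Let $\mathcal A_\lambda$ consist of the functions $m(\theta\cdot y-l/J)/\theta_1$, and let $\gamma_\lambda=\pm2^{j'}\gamma_{i,j}m^{-3/2}$. Put the function indexed by $(\theta,l)$ in $S_\lambda$ when $r(\pm Z^{i,j}_{\theta,l})$ has binary digit 1 in position $j'$. For $i>I$, let $S_\lambda$ be empty. Since $\#S_\lambda\le2^{-j'}\|Z^{i,j}\|_1$, the lemma follows. □

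**Lemma 12.** *There is an absolute constant $H_0$ with the following property. Let $H_0\le H\le k\le n$ and $1\le m\le\log H$ be integers. Every $g\in\mathcal G$ is approximated on $[0,n]^2$ within $C/m$ by a network whose layer sizes and fan-in are at most*
$$Cn,\qquad\frac{Cm^2n^2}{k\log H},\qquad Ck.$$
*The entries of $A_1$ lie in $\{0,\pm1\}$, and those of $A_2$ and $O$ lie in a set of at most $H^5$ numbers. This set and the first layer do not depend on $g$.*

*Proof.* For $i\in\mathbb Z^2$, let $S_\lambda(i)$ be the sets that Lemma 11 gives for $g(i+\cdot)$. Only indices with $2^{|\lambda|/8}\le C_0m^2$ matter. For $x=i+y$ with $y\in(0,1)^2$, and for $|\tau|\le1$, put
$$F(x,\tau)=\sum_\lambda\gamma_\lambda\sum_{\ell\in S_\lambda(i)}\mathbf 1[\ell(y)+\tau>0].$$
Since $\ell(y)+\tau=\ell(y_1+\tau/m,y_2)$, we have
$$|F(x,\tau)-g(x)|\le C/m. \tag{10}$$

(1) *Grouping the terms.* Fix $\lambda$, and put $A=C_0m^22^{|\lambda|}$ and $\rho=2^{-9|\lambda|/8}$. Then $\#S_\lambda(i)\le\rho A$, and both $A$ and $1/\rho$ are at most $(\log H)^C$. Put
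$$u=\Big\lfloor\frac{\log H}{4\log(2e/\rho)}\Big\rfloor,\qquad b=\lceil u/\rho\rceil,\qquad U=\lfloor H/b\rfloor.$$
For large $H_0$ we have $u\ge1$ and $b\le2u/\rho\le(2e/\rho)^u\le H^{1/4}$.

Cover $[0,n+1]^2$ by at most $Cn^2/(kH)$ nonoverlapping tiles. Each tile has $k$ consecutive rows $i_1$ and $U$ consecutive blocks of $b$ columns $i_2$.

Fix a tile. For each row, each block and each $\ell\in\mathcal A_\lambda$, take the columns of the block with $\ell\in S_\lambda(i)$. Split them into as few sets $P\subset[b]$ of size at most $u$ as possible. Each $P$ gives a triple with label $(\ell,P)$.

There are at most $A(eb/u)^u\le AH^{1/4}$ labels. A given row and block have at most $b\rho A/u+A\le3A$ triples. By Lemma 6, the tile needs at most
$$C(UA+AH^{1/4}\log H)\le CUA\le CH\rho A/u$$
rounds. Summing over the tiles and over $\lambda$, the number of rounds is at most
$$\frac{Cm^2n^2}{k\log H}\sum_\lambda(1+|\lambda|)2^{-|\lambda|/8}\le\frac{Cm^2n^2}{k\log H}. \tag{11}$$

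(2) *One round.* Write $\ell(y)=a_0+a_1y_1+a_2y_2$. Fix $M\ge4(1+|a_0|+|a_1|+|a_2|)$ for all $\ell$ in the relevant families. For a round, define $z(x)=z_1(x_1)+z_2(x_2)$ and $z'(x)=z_1'(x_1)+z_2'(x_2)$ on unit intervals as follows.

- On a row that uses block $\beta\in\{1,\dots,U\}$ with label $(\ell,P)$, put $z_1=a_0+a_1y_1+M\beta$ and $z_1'=M\beta-M/2$.
- On a column of block $\beta$ marked by its label $(\ell,P)$, put $z_2=a_2y_2-M\beta$ and $z_2'=-M\beta$.
- On all other unit intervals, give each function the value $-M(H+2)$.

On a cell selected by the round, $z=\ell(y)$ and $z'<-1$. On every other cell, $z$ and $z'$ are both greater than 1 or both less than $-1$. So the contribution of the round to $F$ is $\gamma_\lambda\big(\mathbf 1[z+\tau>0]-\mathbf 1[z'+\tau>0]\big)$. Hence, on the open cells of $[0,n+1]^2$,
$$F(x,\tau)=\sum_jo_j\,\mathbf 1[z^{(j)}(x)+\tau>0],\qquad o_j\in\{\pm\gamma_\lambda\},$$
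with two terms for each round.

(3) *Gluing the cells.* Let $a(t)=1-4\operatorname{dist}(t,\mathbb Z)$ and
$$p(x)=\tfrac14\Big(1-a(x_1)-a(x_2)+\tfrac12a(x_1+x_2)+\tfrac12a(x_1-x_2)\Big).$$
Then $|p|\le1$, $p$ is Lipschitz, and $p$ vanishes when either coordinate is an integer. Since $a(t+1/2)=-a(t)$, we also have $\sum_{\xi\in\{0,1/2\}^2}p(x+\xi)=1$.

Let $0<\delta<1/4$. Make the univariate parts of $z^{(j)}$ continuous by affine interpolation across the $\delta$-neighbourhoods of the integers, and call the result $\tilde z^{(j)}$. Put
$$\Psi=\sum_jo_j\big(r(\tilde z^{(j)}+p)-r(\tilde z^{(j)})\big).$$
At distance at least $\delta$ from the grid lines, $\Psi(x)=\int_0^{p(x)}F(x,\tau)\,d\tau$, and (10) gives $|\Psi-pg|\le C/m$. At the other points $|p|\le C\delta$, so $|\Psi-pg|\le C\delta(1+\sum|o_j|)$. This is at most $1/m$ for a suitable $\delta$ independent of $g$.

Perform the construction for each $g(\cdot-\xi)$, obtaining $\Psi_\xi$. Then $\sum_\xi\Psi_\xi(x+\xi)$ approximates $g$ within $C/m$ on $[0,n]^2$.

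(4) *Counting.* The first layer needs $O(n)$ ReLUs of $x_1$, $x_2$ and $x_1\pm x_2$. The size of the second layer is bounded by a multiple of (11).

Outside its tile enlarged by one cell, $\tilde z^{(j)}<-1$. In the $j$-th term we may therefore replace each of the four waves in $p$ by one that agrees with it on the range attained over the enlarged tile and is constant on either side. The modified $p$ is still bounded by 1, so $\Psi$ does not change. Now each second-layer neuron involves only $O(k)$ knots, and the fan-in is $O(k)$.

The entries of $A_2$ are jumps of slopes. The waves contribute $O(1)$ values. The two jumps of a univariate part of $\tilde z^{(j)}$ near an integer are determined by the two adjacent affine pieces, written in local coordinates. These pieces come from a fixed list of at most $H(\log H)^C\le H^2$ functions. Together with the numbers $\pm\gamma_\lambda$, this gives at most $H^5$ values for large $H_0$. □

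*Proof of Theorem 1.* We may assume that $f$ is not constant. Put $\omega_0=\omega(f;h)$ and
$$f_h(x)=\min_{y\in[-1,1]^d}\big(f(y)+\omega_0|x-y|/h\big).$$
This function is $(\omega_0/h)$-Lipschitz on $\mathbb R^d$. Since $|f(x)-f(y)|\le(1+|x-y|/h)\omega_0$, it is within $\omega_0$ of $f$ on the cube.

Map $[-1,1]^d$ onto $[1,n]^d$ by a dilation and a translation. Normalize $f_h$ to a 1-Lipschitz function $g$ of the new variable with $g(0)=0$. By the homogeneity of $r$, these operations affect only the thresholds and $c_0,c_1$. It therefore suffices, for some $n\ge4$ independent of $g$, to approximate $g$ on $[1,n]^d$ within $Cnh$.

Below, $\kappa>0$ is a small constant depending on $d$. The constants in the size estimates do not depend on $\kappa$. We choose $k_0$ after $\kappa$, so that $N\ge k\ge k_0$ are sufficiently large.

**Case 1: $d\ge3$, or $d=2$ and $k\log q\le C_2N$.** The absolute constant $C_2\ge2$ is fixed in Case 2. In particular, $q=3$ always falls under Case 1.

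Here $1/N\le Ch$. For $d\ge3$ this follows from the second term of $h$, and for $d=2$ it follows from $k\log(N/k)\le N$.

Let $n$ be the largest power of 4 not exceeding $\kappa\min\{1/h,N\}$. Then $n\ge N^{1/(2d)}$. Let $k'$ be the largest power of 4 not exceeding $\min\{k/C_1,n\}$. Apply Lemma 8 with $n$, $k'$ and
$$T=\lfloor N/(C_1n)\rfloor,\qquad Q=\lfloor(q-1)/2\rfloor.$$
The first layer, the fan-in and the weights meet the requirements.

We have $H^2\ge TQ\ge cqN/n$ and $n\ge k'$, so $(nH/k')^2\ge cqN/k'$. It follows that
$$\Lambda(n,k')\ge c\min\{k',\log(qN/k')\}.$$
We now bound the second layer.

- If $k/C_1<n$, then $k'\ge k/(4C_1)$. The first term of $h$ bounds the size by $C\kappa^dN$.
- If $k/C_1\ge n$ and $d\ge3$, then $k'=n\le\sqrt{N\log N}$. The size is at most $Cn^{d-1}/\log N\le C\kappa^{d-1}N$.
- If $k/C_1\ge n$ and $d=2$, the size is at most $Cn\le C\kappa N$.

For small $\kappa$, each bound is at most $N$. By (5) the error is bounded by a constant, and $nh$ is bounded below by a positive constant. This settles Case 1.

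**Case 2: $d=2$ and $k\log q>C_2N$.** Now $\log q>C_2$, $k\ge N/\log N$, and $h\ge(2Nk\log q)^{-1/2}$. Let $n$ and $k'$ be the largest powers of 4 not exceeding $\kappa N$ and $\kappa k$, respectively. Put
$$H=\lfloor q^{1/6}\rfloor,\qquad m=\big\lfloor(k\log q/N)^{1/2}\big\rfloor.$$
Choose $C_2$ so large that $H\ge H_0$, $\sqrt{\log q}\le\log H$ and $2H^5+2H+1\le q$. Then $1\le m\le\log H$, and $H\le k'\le n$ for large $N$.

Realize $\mathcal S_1g$ by Lemma 8 with $n$, $k'$, $T=1$ and $Q=H$. Here $\Lambda(n,k')\ge\log H$. By (5), a fixed positive multiple of $g-\mathcal S_1g$ belongs to $\mathcal G$. Approximate it by Lemma 12 with $k'$ in place of $k$, undo the fixed factor in the output weights, and place the two networks side by side.

The fan-in is at most $C\kappa k$, and the first layer has at most $C\kappa N$ neurons. The second layer has at most $Cm^2n^2/(k'\log H)\le C\kappa N$ neurons. The weights take at most $2H^5+2H+1\le q$ values. So all constraints hold for small $\kappa$.

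The error is at most $C/m$. Since $nm\ge c\kappa(Nk\log q)^{1/2}$, it is $O(nh)$. This completes the proof. □

*Proof of Theorem 2.* We count sign vectors, as in [14, 24]. By Warren's theorem, in the form given in [24], $P$ polynomials of degree at most 3 in $p$ variables have at most $(CP)^p$ sign vectors in $\{-1,0,1\}^P$. Apply this successively to the first layer, the second layer and the output. Each family below has $p$ real parameters and at most $R\ge1$ ReLUs in at most two layers, and so has at most
$$(CRP)^{3p} \tag{12}$$
sign vectors on $P$ points.

Let $X=n^{-1}[n]^d$. For any signs $\epsilon_\xi$, the function
$$\tfrac12\omega(1/n)\sum_{\xi\in X}\epsilon_\xi\,r(1-2n|x-\xi|)$$
belongs to $H^\omega$, by the concavity of $\omega$. Thus, if the error of a class is less than $\frac12\omega(1/n)$, the class realizes all $2^{n^d}$ sign vectors on $X$. We bound the values of $n$ for which all sign vectors can be realized. Taking the next integer and using concavity then gives the theorem.

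(i) There are at most $(eqN/k)^{Nk}$ ways to choose the support of $A_2$ and to assign one of $q$ symbols to each position in it. The values of the symbols and all remaining parameters make up $p\le CN$ real variables. By (12),
$$n^d\le CNk\log(qN/k)+CN\log(Nn).$$
Since $k\log(qN/k)\ge\log N$, this implies $n^d\le CNk\log(qN/k)$.

Next, for each $\nu\in\{0,\pm1\}^d$, the form $\nu\cdot x$ takes at most $2dn$ values on $X$. Hence the arguments of the second-layer ReLUs, restricted to $X$, lie in a fixed linear space of dimension at most $Cn$. Using their coordinates in this space as parameters, we have $p\le CnN$. Now (12) gives $n^d\le CnN\log(Nn)$, and so $n^{d-1}\le CN\log N$. The two bounds prove (i).

(ii) Call a function a *ridge sum* if it is a constant plus a finite combination of functions $r(\mu\cdot x-t)$ with $\mu\in\mathbb Z^2$ and $|\mu|\le k$.

Consider a second-layer neuron $r(z)$ and the arrangement of the at most $k$ lines given by its inputs. A *corner* is a zero of $z$ that is either a vertex of this arrangement or an isolated zero on an edge. There are at most $2k^2$ corners. Near any other point, $z$ has constant sign, or is affine, or vanishes along an edge and depends only on the coordinate normal to it. In each case $r(z)$ is locally a ridge sum.

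Near a corner $x_0$, the neuron equals
$$r\Big(\sum_{\nu\in\{0,\pm1\}^2}b_\nu\,r\big(\nu\cdot(x-x_0)\big)\Big),\qquad b_\nu\in\{-k,\dots,k\}. \tag{13}$$
By homogeneity, this function is locally a ridge sum at every point other than $x_0$.

Suppose that an open square contains at most $v$ corners, counted separately for each neuron. Subtract from the network the corresponding multiples of (13). The remainder is locally a ridge sum throughout the square. Its gradient jump across any line is therefore constant along that line within the square. Removing these jumps leaves an affine function, so the remainder is a ridge sum on the whole square. On an $L\times L$ block of $X$, ridge sums lie in a fixed linear space of dimension at most $Ck^3L$.

Take $L=C_3k^4$ with a large absolute integer $C_3$. If $n<L$, then $n^2\le CN$, because $k\le\log N$. Otherwise there are at least $n^2/(4L^2)$ disjoint open squares, each containing an $L\times L$ block of $X$. For every network, one of them contains at most $v=\lfloor8Nk^2L^2/n^2\rfloor$ corners. Prescribing the same signs on every block shows that each of the $2^{L^2}$ sign vectors is realized by a ridge sum plus $v$ multiples of functions (13).

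If $v>L^2$, then $n^2\le8Nk^2$. If $v\le L^2$, there are at most $(2k+1)^{9v}$ choices of the integers $b_\nu$, and at most $3v+Ck^3L$ real parameters. By (12),
$$L^2\le C(v+k^3L)\log L.$$
For large $C_3$ this forces $v\ge cL^2/\log L$. In all cases $n^2\le CNk^2\log2k$, which proves (ii). □

## 4. Comparisons and Some Discussions

Table 1 lists the errors for Lipschitz functions on the square at width $N$. The first row is the upper bound of [1]. The other rows are exact orders, by Theorems 1 and 2.

**Table 1.** Uniform errors on $[-1,1]^2$.

| Fan-in | Entries of $A_2$ and $O$ | Error |
|---|---|---|
| 4 | two values in $A_2$, real $O$ | $O(N^{-1/4})$ |
| fixed $k\ge k_0$ | $0,\pm1$ | $N^{-1/2}$ |
| $\lceil\log N\rceil$ | $0,\pm1$ | $N^{-1/2}(\log N)^{-1}$ |
| $\lceil N^a\rceil$, fixed $0<a<1$ | $0,\pm1$ | $N^{-(1+a)/2}(\log N)^{-1/2}$ |
| $N$ | $0,\pm1$ | $N^{-1}$ |
| $N$ | $q$ values, $3\le q\le N$ | $N^{-1}(\log q)^{-1/2}$ |

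The order in the second row is that of ordinary finite elements. With $q=N$, the last row reaches the order that [5] obtains with 33 hidden layers.

One may ask why we round the samples in (4) and let $A_2$ depend on $f$. If both hidden layers are fixed, as in [1], all outputs lie in a space of dimension at most $N+1$. Such a space cannot realize all signs on $N+2$ points, so its error on $H^\omega$ is at least $c\,\omega(N^{-1/d})$. A better order therefore requires the hidden layers to adapt to $f$.

The results have some limitations.

- The thresholds are not counted among the $q$ values, and local connectivity refers only to the number of inputs of a neuron.
- The constants, including $k_0$, have not been optimized, and the correction in Lemma 12 uses large weights. We make no numerical claims for small networks.
- For $k$ tending to infinity more slowly than $\log N$, we have not determined the exact order. On the square with weights $0,\pm1$, the two bounds differ there by a factor $\sqrt{\log2k}$ in the argument of $\omega$.
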